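\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark #1.} }
\begin{document}

\begin{center}
{\large\sc Bandwidth dependent kernels and linear minimax rates for compositional densities: $L_1$ view}\\[.2in]
Claude. Autonomous unpublished manuscript\\[.2in]
\end{center}

\noindent\textbf{Abstract.} We study densities on $[0,1]^d$ that are compositions of H\"older functions along a fixed finite tree. We construct a bandwidth-dependent kernel whose $L_1$ bias and variation are at most of orders $h^\sigma$ and $(nh)^{-1/2}$, each multiplied by $|\log h|^{(\nu-1)/2}$, where $\sigma$ and $\nu$ are explicit functions of the tree and its smoothness indices. In the worst case no linear estimator has a better exponent. If the indices that determine $\sigma$ are not integers, none has a better logarithmic factor either. We also find the best rate of a fixed kernel with an arbitrary bandwidth matrix, and so identify the trees for which bandwidth dependence improves the exponent.\\[.1in]

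\noindent\textbf{AMS-MS Classification.} 62G07, 62G20, 41A63.

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\R^d$. An integrable function $K$ with $\int K=1$ and a nonsingular, nonrandom bandwidth matrix $H$ define the conventional estimator
\begin{equation}\label{conv}
f_n(x)=\frac1n\sum_{j=1}^nK_H(x-X_j),\qquad K_H(x)=|\det H|^{-1}K(H^{-1}x).
\end{equation}
Its expected $L_1$ error is at most the sum of the bias $\int|Ef_n-f|$ and the variation $E\int|f_n-Ef_n|$, and at least one third of that sum. See \cite{Devroye1987} for this point of view.

\cite{MMF} proposed to let the kernel change with the bandwidth. For $d=1$ and $f^{(s)}\in L_1$ they lowered the bias of kernels of order $s$ from $O(h^s)$ to $o(h^s)$. Their explicit kernels, however, converge to a fixed kernel of higher order that has the same property. This leaves the underlying question open. When does dependence on the bandwidth give a rate that no fixed kernel can reach, and how large can the gain be?

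We study this question for densities built by repeated composition, such as $g(g_1(x_1,x_2),g_2(g_3(x_2),x_3))$. A density of this kind is described by a tree, with a function of H\"older smoothness $s_v>0$ at each vertex $v$. A simple recursion assigns to $v$ a weight $\gamma_{v,i}$ for each coordinate $i$. If all inner functions have smoothness at least one, $\gamma_{v,i}$ is $1$ when $x_i$ enters $v$, directly or through other functions, and $0$ otherwise. The rates are governed by two numbers that differ only in the order of a maximum and a sum:
\begin{equation}\label{sigma}
\frac1\sigma=\max_v\sum_{i=1}^d\frac{\gamma_{v,i}}{s_v},\qquad\qquad
\frac1{\sigma_0}=\sum_{i=1}^d\max_v\frac{\gamma_{v,i}}{s_v}.
\end{equation}
We show that the best worst-case rate of a fixed kernel is $n^{-\sigma_0/(2\sigma_0+1)}$, whereas an explicit bandwidth-dependent kernel attains
\begin{equation}\label{rate}
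n^{-\sigma/(2\sigma+1)}(\log n)^{(\nu-1)/2}.
\end{equation}
Here $\nu\le d$ is an integer determined by the vertices that attain the first maximum in \eqref{sigma}. If all inner functions have smoothness above one, $\nu$ is the largest number of such vertices that depend on pairwise disjoint sets of coordinates. We prove that no linear estimator improves on \eqref{rate} when the indices $s_v$ of the maximizing vertices are not integers. For arbitrary indices we prove this lower bound without the logarithm. For example, take $f(x)=g(g_1(x_1),x_2)$ with smoothness $3/2$ for $g$ and $1/2$ for $g_1$. Fixed kernels give $n^{-3/14}$, the linear minimax rate is $n^{-1/4}\sqrt{\log n}$, and no estimator of any kind improves on $n^{-1/4}$.

Composition models have mostly been treated by nonlinear methods, as in \cite{JLT}, \cite{BB}, \cite{SH}, \cite{KL} and \cite{Bos}. For products of low-dimensional factors see \cite{VTA} and \cite{Kwon}. The results on linear methods that we know of are lower bounds for particular models. \cite{SN} treat compositions with an affine map. \cite{GRS} give a lower bound for Gaussian process methods over generalized additive functions, and note that linear minimax rates are unavailable even for that class.

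Our kernel has the form introduced by \cite{Smolyak}. Such hyperbolic cross constructions are classical for functions of mixed smoothness \citep{DTU}, and sparse grids have been used in density estimation \citep{PPB}. What is new in the upper bound is that every composition in the model has mixed smoothness $\sigma$, with additional decay away from a union of cones of dimension at most $\nu$. The lower bound starts from the familiar fact that a linear estimator cannot distinguish a class from its convex hull \citep{DLM,HS}. It then uses compositions of random lacunary series.

\section{Main results}

Let $Q=[0,1]^d$ and $\N_0=\{0,1,\dots\}$. For vectors we write $|k|=\sum|k_i|$. Inequalities, products, $\vee$, $\wedge$ and positive parts are taken coordinatewise, and $2^{-q}y=(2^{-q_i}y_i)_i$. The indicator vector of $A\subset\{1,\dots,d\}$ is $1_A$. For $s>0$ and $r=\lceil s\rceil-1$, let $\mathcal H^s(R)$ be the set of functions $g$ on a Euclidean space whose partial derivatives of orders $1,\dots,r$ are bounded by $R$ and satisfy $|D^\alpha g(u)-D^\alpha g(u')|\le R|u-u'|^{s-r}$ for $|\alpha|=r$.

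Fix a finite rooted tree, with the root at the top. Its terminal nodes are called leaves. The other nodes, including the root, are called vertices. Each leaf is labelled by a coordinate, and each coordinate labels at least one leaf. Each vertex $v$ has an index $s_v>0$. For a leaf $w$ with label $i$, let $\mathcal C_w(R)$ consist of the functions $a+bx_i$ on $\R^d$ with $|b|\le1$. For a vertex $v$ with children $w_1,\dots,w_t$, put
\[
\mathcal C_v(R)=\{g(F_1,\dots,F_t):\ g\in\mathcal H^{s_v}(R),\ F_j\in\mathcal C_{w_j}(R)\}.
\]
We write $\mathcal C(R)$ for the class at the root. For a fixed $R>0$, the model $\mathcal F$ consists of all densities on $Q$ that are restrictions of members of $\mathcal C(R)$. They need not be bounded away from zero. Positive constants $c,C$ may change from line to line. They may depend on the model and on fixed kernels, but not on $n$, $h$ or $f$.

For a leaf $w$ with label $i$, put $\theta_w=1$ and $\gamma_w=1_{\{i\}}$. For a vertex $v$, put
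\[
\theta_v=\min\{s_v,1\},\qquad \gamma_v=\bigvee_{w\text{ child of }v}\gamma_w/\theta_w .
\]
The support $A_v$ of $\gamma_v$ is the set of labels below $v$, and $\gamma_{v,i}\ge1$ for $i\in A_v$. Define $\sigma$ and $\sigma_0$ by \eqref{sigma}. Then $s_v\ge\sigma|\gamma_v|$ for all vertices, and we call $v$ \emph{critical} if equality holds. If a critical vertex $z$ lies strictly below a vertex $v$, then $\gamma_v\ge\gamma_z/\theta_z$, so
\begin{equation}\label{above}
s_v\ge\sigma|\gamma_v1_{A_z}|\ge\sigma|\gamma_z|/\theta_z=\max\{s_z,1\}.
\end{equation}
We write $z\prec v$ if, in addition, $v$ is critical and $\sigma|\gamma_v1_{A_z}|=1$. This is possible only when $s_z\le1$. A set of critical vertices is \emph{admissible} if any two of its members have disjoint sets $A_v$ or are related by $\prec$. Define
\[
\nu=\max\big\{\dim\operatorname{span}\{\gamma_v:v\in\mathcal M\}:\ \mathcal M\text{ admissible}\big\}.
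\]
For a set $\mathcal S$ of critical vertices and $k\in[0,\infty)^d$, let
\[
\rho_{\mathcal S}(k)=\min\Big\{|k-p|:\ p=\sum_{v\in\mathcal M}m_v\gamma_v\le k,\ m_v\ge0,\ \mathcal M\subset\mathcal S\text{ admissible}\Big\}.
\]
We write $\rho$ when $\mathcal S$ contains all critical vertices. With $\ell=1+\sum_v|\gamma_v|$, each function $\varrho=\rho_{\mathcal S}$ satisfies
\begin{equation}\label{rho}
\varrho(k)\ge\varrho(0)=0,\quad|\varrho(k)-\varrho(k')|\le\ell|k-k'|,\quad
\varrho(k+k')\le\varrho(k)+\varrho(k')\ \text{ if }k\wedge k'=0.
\end{equation}
Indeed, replacing each $m_v$ by $(m_v-|k-k'|)_+$ turns a vector $p\le k$ into one that is at most $k'$, which gives the second property. The third holds because the union of two admissible sets that involve disjoint coordinates is admissible. Clearly $\min\{\rho_{\mathcal S},\lambda\}$ also satisfies \eqref{rho} for every $\lambda\ge0$.

We now define the estimator. Fix an integer $M\ge2$ with $M>\sigma$. Let $K$ be a univariate $C^\infty$ kernel, supported in $[-1/2,0]$, whose moments of orders $1,\dots,M-1$ vanish. Such a kernel is obtained by multiplying a smooth density by a polynomial, as in Remark 1 of \cite{MMF}. With $(S_hK)(t)=h^{-1}K(t/h)$, put
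\[
\psi_0=K,\qquad\psi_j=S_{2^{-j}}(K-S_2K)\ \text{ for real }j>0,\qquad\Psi_k(x)=\prod_{i=1}^d\psi_{k_i}(x_i).
\]
For a bandwidth $0<h\le1/2$ we always write $J=\log_2(1/h)$. The bandwidth-dependent kernel is
\begin{equation}\label{kernel}
\mathcal K_h=\sum_{k\in\Lambda_h}\Psi_k,\qquad\Lambda_h=\big\{k\in\N_0^d:\ |k|+\sqrt{\rho(k)}\le J\big\}.
\end{equation}
It integrates to one. At the boundary we turn it inwards, as in \cite{BEK}. Let $\iota_i(x)=1$ if $x_i\le1/2$ and $\iota_i(x)=-1$ otherwise, and define
\begin{equation}\label{est}
\hat f_n(x)=\frac1n\sum_{j=1}^n\mathcal K_h\big(\iota(x)(x-X_j)\big),\qquad x\in Q.
\end{equation}

To study its bias we need three lemmas. For $k\in[0,\infty)^d$, let $\delta_k$ denote convolution with $\psi_{k_i}$ in each variable $x_i$ for which $k_i>0$. The other variables are left unchanged.

\begin{lemma}\label{zoom}
Let $w$ be a node and $F\in\mathcal C_w(R)$.

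\noindent a) For each $r$, $|F(x)-F(y)|\le C_r$ whenever $|x-y|\le r$.

\noindent b) If $\lambda\ge0$ and $q\ge\lambda\gamma_w/\theta_w$, then $y\mapsto2^\lambda F(x+2^{-q}y)+a$ belongs to $\mathcal C_w(R)$ for all $x$ and $a$.

\noindent c) For each $R'$, $\varepsilon\,\mathcal C_w(R')\subset\mathcal C_w(R)$ for all sufficiently small $\varepsilon>0$.
\end{lemma}

\begin{proof}
All three statements are clear for leaves, and a) follows by induction. Let $F=g(F_1,\dots,F_t)$. For b), put $\tau=\lambda/\theta_w$. Since $q\ge\tau\gamma_z/\theta_z$ for each child $z$, the functions $2^\tau F_j(x+2^{-q}y)$ stay in their classes by induction. The outer function becomes $2^{\theta_w\tau}g(2^{-\tau}\cdot)+a$, which is in $\mathcal H^{s_w}(R)$. For c), multiply the $F_j$ by a small $\varepsilon'$ and use the outer function $\varepsilon g(\cdot/\varepsilon')$.
\end{proof}

The next lemma is a weighted, local form of the algebra property of spaces of mixed smoothness \citep{NS}. Let $\varrho$ satisfy \eqref{rho}, let $0\le\varepsilon\le\varepsilon_0=\min\{\sigma,M-\sigma\}/(2\ell)$, and put
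\[
\omega(k)=\sigma|k|+\varepsilon\varrho(k),\qquad
\|u\|_{\omega,r}=\sup_{k\in[0,\infty)^d}\ \sup_{x\in[-r,r]^d}2^{\omega(k)}|\delta_ku(x)|.
\]
In each coordinate, $\omega$ increases with slope between $\sigma/2$ and $(\sigma+M)/2$. Summing geometric series gives
\begin{equation}\label{geom}
\sum_{m\in\N_0^d}2^{-M|(l-m)_+|-\omega(m)}\le C2^{-\omega(l)},\qquad l\in[0,\infty)^d.
\end{equation}

\begin{lemma}\label{algebra}
For continuous $u$ and $u'$, $\|uu'\|_{\omega,r}\le C\|u\|_{\omega,r+2}\|u'\|_{\omega,r+2}$, where $C$ does not depend on $\varrho$ or $\varepsilon$.
\end{lemma}

\begin{proof}
Assume that both norms on the right equal one. Put $\tilde\psi_0=K$ and $\tilde\psi_j=S_{2^{-j}}(K+S_2K)$, and let $\tilde\Psi_k$ be the corresponding products. Since $\sum_{j=0}^m\tilde\psi_j*\psi_j=S_{2^{-m}}(K*K)$, we have
\begin{equation}\label{repro}
u=\sum_{k\in\N_0^d}u_k,\qquad u_k=\tilde\Psi_k*\Psi_k*u .
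\end{equation}
The function $u_k$ is the convolution of $\delta_ku$ with a product of factors $K*K$ and $\tilde\psi_{k_i}$. Hence $|D^\alpha u_k|\le C2^{\alpha\cdot k-\omega(k)}$ on $[-r-1,r+1]^d$ when all $\alpha_i\le M$, and \eqref{repro} converges uniformly there. The same holds for $u'$.

For $j>0$, $\psi_j$ is $2^{-jM}$ times the $M$th derivative of a function that is supported in $[-1,0]$ and has bounded $L_1$ norm. Put $m=k\vee k'$ and integrate by parts in the variables with $l_i>m_i$. By Leibniz's rule,
\[
|\delta_l(u_ku'_{k'})|\le C2^{-M|(l-m)_+|-\omega(k)-\omega(k')}\quad\text{on }[-r,r]^d.
\]
Let $A=\{i:k_i\ge k'_i\}$, so that $m=k1_A+k'1_{A^c}$. By \eqref{rho}, $\varrho(m)\le\varrho(k)+\varrho(k')+\ell|k\wedge k'|$. Therefore $\omega(k)+\omega(k')\ge\omega(m)+\sigma|k\wedge k'|/2$. At most $2^d$ pairs $(k,k')$ share the same $m$ and $k\wedge k'$. Summing over $k\wedge k'$ and using \eqref{geom} completes the proof.
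\end{proof}

The third lemma is a chain rule for $\delta_k$. It reduces a H\"older outer function to monomials, with no logarithmic loss. Fix a vertex $v$ with children $w_1,\dots,w_t$, and write $s=s_v$ and $\gamma=\gamma_v$. For $U=(F_1,\dots,F_t)$ with $F_j\in\mathcal C_{w_j}(R)$, put
\[
U_{x,\lambda}(y)=2^\lambda\big[U(x+2^{-\lambda\gamma}y)-U(x)\big],\qquad x\in\R^d,\ \lambda\ge0.
\]
By Lemma \ref{zoom}, the $j$th component of $U_{x,\lambda}$ belongs to $\mathcal C_{w_j}(R)$, and $U_{x,\lambda}$ is bounded on bounded sets uniformly in $x$ and $\lambda$.

\begin{lemma}\label{chain}
If $g\in\mathcal H^s(R)$ and $k\ne0$ is supported in $A_v$, then
\[
\|\delta_k\,g(U)\|_\infty\le C\sup_{x,\ \lambda\ge0}\ \max_{|\alpha|<s}\ 2^{-s\lambda}\big|\delta_{(k-\lambda\gamma)_+}(U_{x,\lambda}^\alpha)(0)\big| .
\]
\end{lemma}

\begin{proof}
Let $A$ be the support of $k$. Let $\lambda_1<\dots<\lambda_p$ be the distinct values of $k_i/\gamma_i$ for $i\in A$, and put $\lambda_0=0$. Given $x$ and numbers $y_i$ with $|y_i|\le2^{-k_i}$, $i\in A$, form $x^j$ by subtracting $y_i$ from $x_i$ for those $i\in A$ with $k_i/\gamma_i\le\lambda_j$. Then $\delta_kg(U)(x)$ is the integral of $g(U(x^p))$ against $\prod_{i\in A}\psi_{k_i}(y_i)\,dy_i$.

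Let $P_j$ be the Taylor polynomial of $g$ of degree $\lceil s\rceil-1$ at $U(x^j)$, and let $P_{-1}$ be the constant $g(U(x))$. Then
\[
g(U(x^p))=P_{-1}+\sum_{j=0}^p(P_j-P_{j-1})(U(x^p)).
\]
The constant integrates to zero because $k\ne0$. For $j\ge1$, the points $x^j$ and $x^{j-1}$ differ by at most $2^{-\lambda_j\gamma_i}$ in coordinate $i$. Thus $|U(x^j)-U(x^{j-1})|\le C2^{-\lambda_j}$. Taylor's theorem for the derivatives of $g$ now gives
\[
(P_j-P_{j-1})(u)=2^{-s\lambda_j}\sum_{|\alpha|<s}a_{j,\alpha}\big[2^{\lambda_j}(u-U(x^j))\big]^\alpha,\qquad|a_{j,\alpha}|\le C.
\]
This also holds for $j=0$, since the derivatives of $g$ are bounded.

Neither $x^j$ nor $a_{j,\alpha}$ depends on the $y_i$ with $k_i/\gamma_i>\lambda_j$. Put $u=U(x^p)$ and integrate over these variables first. After rescaling, the monomial with exponent $\alpha$ yields $\delta_{(k-\lambda_j\gamma)_+}(U^\alpha_{x^j,\lambda_j})(0)$. The remaining integrations are against functions of bounded $L_1$ norm.
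\end{proof}

We can now show that compositions have mixed smoothness $\sigma$.

\begin{theorem}\label{mixed}
There is $\varepsilon>0$ such that $\|\delta_kF\|_\infty\le C2^{-\sigma|k|-\varepsilon\rho(k)}$ for all $F\in\mathcal C(R)$ and all nonzero $k\in[0,\infty)^d$.
\end{theorem}

\begin{proof}
Let $\mathcal S_v$ be the set of critical vertices at or below $v$. We prove by induction from the leaves that, for some $\varepsilon\in(0,\varepsilon_0]$,
\begin{equation}\label{ind}
\|\delta_kF\|_\infty\le C2^{-\sigma|k|-\varepsilon\rho_{\mathcal S_v}(k)},\qquad F\in\mathcal C_v(R),\ k\ne0.
\end{equation}
The number $\varepsilon$ is decreased finitely many times in the process. The left side vanishes for a leaf, because $M\ge2$. It also vanishes if $k$ is not supported in $A_v$.

Let $v$ be a vertex whose children satisfy \eqref{ind}. Let $F=g(U)$ and $\varrho=\rho_{\mathcal S_v}$. Consider the component $F_w$ of $U$ that belongs to a child $w$, and the corresponding component $u$ of $U_{x,\lambda}$. Since $u\in\mathcal C_w(R)$ and $\varrho\le\rho_{\mathcal S_w}$,
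\begin{equation}\label{first}
\|\delta_ku\|_\infty\le C2^{-\sigma|k|-\varepsilon\varrho(k)},\qquad k\ne0.
\end{equation}
If $v$ is critical, put $\mathcal N=\{z:z\prec v\}$. We claim that in this case also
\begin{equation}\label{second}
\|\delta_ku\|_\infty\le C2^{-\sigma|k|-\varepsilon\min\{\rho_{\mathcal N}(k),\lambda\}},\qquad k\ne0.
\end{equation}
Let $A$ be the support of $k$. If $\sigma|\gamma1_A|>1$, then \eqref{ind} for $F_w$ gives
\[
\|\delta_ku\|_\infty=2^\lambda\|\delta_{k+\lambda\gamma1_A}F_w\|_\infty\le C2^{-\sigma|k|-\lambda(\sigma|\gamma1_A|-1)},
\]
which suffices. If $\sigma|\gamma1_A|\le1$, then by \eqref{above} every $z\in\mathcal S_w$ with $A_z\subset A$ belongs to $\mathcal N$. Only such vertices can have $m_z>0$ in the definition of $\rho_{\mathcal S_w}(k)$. Hence $\rho_{\mathcal S_w}(k)\ge\rho_{\mathcal N}(k)$, and \eqref{second} follows from \eqref{ind} for $u$.

Recall that $u$ is bounded on bounded sets. By repeated use of Lemma \ref{algebra}, the bound \eqref{first}, and for critical $v$ the bound \eqref{second}, hold for $|\delta_k(U_{x,\lambda}^\alpha)(0)|$ whenever $|\alpha|<s$. This includes $k=0$ and is uniform in $x$ and $\lambda$.

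We insert these bounds in Lemma \ref{chain}. Put $k'=(k-\lambda\gamma)_+$ and $k''=(\lambda\gamma-k)_+$. Then $k+k''=k'+\lambda\gamma$, so
\begin{equation}\label{balance}
s\lambda+\sigma|k'|=\sigma|k|+\sigma|k''|+(s-\sigma|\gamma|)\lambda,
\end{equation}
and by \eqref{rho},
\[
\varrho(k)\le\ell|k''|+\varrho(k'+\lambda\gamma)\le C\big(|k''|+\varrho(k')+\lambda\big).
\]
If $v$ is not critical, then $s>\sigma|\gamma|$. Hence $s\lambda+\sigma|k'|+\varepsilon\varrho(k')\ge\sigma|k|+c\varrho(k)$, which proves \eqref{ind}.

If $v$ is critical, adjoining $v$ to an admissible subset of $\mathcal N$ gives an admissible subset of $\mathcal S_v$. Hence $\varrho(k'+\lambda\gamma)\le\rho_{\mathcal N}(k')$, and therefore
\[
\varrho(k)\le C\big(|k''|+\varrho(k')+\min\{\rho_{\mathcal N}(k'),\lambda\}\big).
\]
Now \eqref{ind} follows from \eqref{balance} and the smaller of the bounds \eqref{first} and \eqref{second} at $k'$.
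\end{proof}

For an estimator $\tilde f$, denote the worst-case bias and variation by
\[
\mathcal B(\tilde f)=\sup_{f\in\mathcal F}\int_Q|E\tilde f-f|,\qquad
\mathcal V(\tilde f)=\sup_{f\in\mathcal F}E\int_Q|\tilde f-E\tilde f|.
\]

\begin{theorem}\label{upper}
For every tree, all indices $s_v>0$, all $n$ and all $0<h\le1/2$, the estimator \eqref{est} satisfies
\[
\mathcal B(\hat f_n)\le Ch^\sigma J^{(\nu-1)/2},\qquad
\mathcal V(\hat f_n)\le C(nh)^{-1/2}J^{(\nu-1)/2}.
\]
If the term $\sqrt{\rho(k)}$ is omitted from \eqref{kernel}, the same bounds hold with $d$ in place of $\nu$.
\end{theorem}

\begin{proof}
The model is invariant under $x_i\mapsto1-x_i$, so it suffices to integrate over $[0,1/2]^d$. Let $f=F$ on $Q$, with $F\in\mathcal C(R)$. Since $\int_QF=1$, Lemma \ref{zoom} a) bounds $F$ on bounded sets. Let $u$ be the product of $F$ and a fixed smooth, compactly supported function that equals one on $Q$. On $[0,1/2]^d$ we have $E\hat f_n-f=\mathcal K_h*u-u$. With $\omega(k)=\sigma|k|+\varepsilon\rho(k)$, Theorem \ref{mixed} and Lemma \ref{algebra} give $\|\Psi_k*u\|_2\le C2^{-\omega(k)}$.

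Partition $\R$ into $O_0=[-1,1]$ and the sets $O_j=\{2^{j-1}<|\xi|\le2^j\}$, $j\ge1$, and put $O_l=\prod_iO_{l_i}$ for $l\in\N_0^d$. By smoothness and the moment conditions, the Fourier transforms of $\Psi_k$ and $\tilde\Psi_k$ are bounded on $O_l$ by $C2^{-M|k-l|}$ and $C2^{-M|(l-k)_+|}$, respectively. The second bound, \eqref{repro} and \eqref{geom} give $\int_{O_l}|\hat u|^2\le C2^{-2\omega(l)}$.

Fix $0<\kappa<1-\sigma/M$. Since $\sum_k|\hat\Psi_k|^\kappa\le C$, the Cauchy--Schwarz inequality gives $|\sum_{k\in\Lambda}\hat\Psi_k|^2\le C\sum_{k\in\Lambda}|\hat\Psi_k|^{2-\kappa}$ for every $\Lambda\subset\N_0^d$. Also $\sum_k\hat\Psi_k=1$. By Plancherel's theorem,
\begin{align}
\|\mathcal K_h*u-u\|_2^2&\le C\sum_{k\notin\Lambda_h}\sum_l2^{-(2-\kappa)M|k-l|-2\omega(l)}\le C\sum_{k\notin\Lambda_h}2^{-2\omega(k)},\label{bias}\\
\|\mathcal K_h\|_2^2&\le C\sum_{k\in\Lambda_h}2^{|k|}.\label{var}
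\end{align}

It remains to count. Suppose that $|k|=N$ and $m\le\rho(k)<m+1$, where $N,m\in\N_0$. Then $k$ lies within distance $2(m+1)$ of the section $\{|p|=N\}$ of a cone generated by an admissible set. There are finitely many such sections, and each has dimension at most $\nu-1$ and diameter at most $2N$. So there are at most $C(1+m)^d(1+N)^{\nu-1}$ such $k\in\N_0^d$. The last sums in \eqref{bias} and \eqref{var} are therefore bounded, respectively, by
\[
C2^{-2\sigma J}J^{\nu-1}\sum_m(1+m)^d2^{-2\varepsilon m+2\sigma\sqrt{m+1}}
\quad\text{and}\quad
C2^JJ^{\nu-1}\sum_m(1+m)^d2^{-\sqrt m}.
\]
Both series converge. Since $\operatorname{Var}\hat f_n(x)\le C\|\mathcal K_h\|_2^2/n$, the Cauchy--Schwarz inequality gives both assertions. If $\sqrt{\rho(k)}$ is omitted, use $\omega(k)\ge\sigma|k|$ and the fact that at most $(1+N)^{d-1}$ indices have $|k|=N$.
\end{proof}

\rem{1} The second kernel in Theorem \ref{upper} does not depend on the tree. With a single scalar bandwidth it behaves, up to logarithms, like a univariate kernel applied to a density of smoothness $\sigma$, in every model with $\sigma<M$. Its univariate building block needs order greater than $\sigma$ only, and $\sigma$ may be much smaller than every $s_v$.
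\medskip

We turn to the lower bound. An estimator is \emph{linear} if $\tilde f(x)=n^{-1}\sum_jW(x,X_j)$ for a nonrandom $W\in L_1(Q\times Q)$, which may depend on $n$ and on the model. This covers every kernel that depends on the sample size, the bandwidth or the point of estimation. Let $V(x)=E|\tilde f(x)-E\tilde f(x)|$ under the uniform density, which belongs to $\mathcal F$. Put
\[
\widetilde W(x,y)=W(x,y)-\int_QW(x,y')\,dy'+1,\qquad(Bu)(x)=\int_Q\widetilde W(x,y)u(y)\,dy-u(x).
\]
Fix $R'$. By Lemma \ref{zoom} there is $\varepsilon>0$ such that $1+\varepsilon(F-\int_QF)\in\mathcal F$ for all $F\in\mathcal C(R')$. The bias functions at this density and at the uniform density differ by $\varepsilon BF$. Hence
\begin{equation}\label{test}
\int_Q|BF|\le C_{R'}\,\mathcal B(\tilde f),\qquad F\in\mathcal C(R').
\end{equation}
The next lemma expresses small variation in terms of $W$. It is a simple case of the inequalities of \cite{JS}.

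\begin{lemma}\label{split}
For almost every $x$ we can write $\widetilde W(x,\cdot)=W'+W''$ on $Q$, with $\|W'\|_1\le CV(x)$ and $\|W''\|_2\le1+C\sqrt n\,V(x)$.
\end{lemma}

\begin{proof}
Under the uniform density, the variables $Y_j=\widetilde W(x,X_j)-1$ have mean zero. The Marcinkiewicz--Zygmund inequality gives $E(\sum Y_j^2)^{1/2}\le CE|\sum Y_j|=CnV(x)=:a$. We may assume $a>0$. Then $\sum Y_j^2\le4a^2$ with probability at least $1/2$, so $[E\exp(-Y_1^2/4a^2)]^n\ge1/(2e)$. It follows that $EY_1^21_{\{|Y_1|\le2a\}}\le Ca^2/n$. By considering the events on which exactly one $|Y_j|$ exceeds $2a$, we also get $a\ge(n/2)E|Y_1|1_{\{|Y_1|>2a\}}$. Take $W'=(\widetilde W-1)1_{\{|\widetilde W-1|>2a\}}$.
\end{proof}

Our test functions are random. Let $\Phi$ be a continuous real random field with stationary increments that depends only on $x_A=(x_i)_{i\in A}$. After multiplication by an independent uniform phase, $e^{\ii\Phi}$ is stationary. By Bochner's theorem,
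\[
Ee^{\ii(\Phi(x)-\Phi(0))}=\int e^{\ii\xi\cdot x_A}\mu_\Phi(d\xi)
\]
for a probability measure $\mu_\Phi$ on $\R^A$. We call $\Phi$ \emph{spread} if, on the set where all $\xi_i\ne0$, $\mu_\Phi$ has a density bounded by $\prod_{i\in A}2/|\xi_i|$. For $\tau\in(0,\infty)^A$ and $b\ge2$, put
\[
D(\tau,b)=\{\xi\in\R^A:\ \tau_i/b\le|\xi_i|\le b\tau_i\text{ for all }i\in A\}.
\]
A spread field has \emph{frequency} $\tau$, with constant $b$, if $\mu_\Phi(D(\tau,b))\ge1/b$. Finally, let $\gamma$ have support $A$. A field $U$ has \emph{type} $\gamma$ if $TU$ is spread for every real $T$, and has frequency $(|T|^{\gamma_i})_{i\in A}$, with a fixed constant, for all large $|T|$.

For $I\subset\N_0$ and independent phases $\vartheta_j$, uniform on $[0,2\pi]$, define the Weierstrass sum
\[
Z_{s,I}(t)=\sum_{j\in I}2^{-js}\cos(2^jt+\vartheta_j).
\]
If $s$ is not an integer, this function is bounded by $C$ and belongs to $\mathcal H^s(C)$, uniformly in $I$ and in the phases. This classical fact follows by splitting the differentiated series at $2^j=1/|t-t'|$. If $I$ has one element, it holds for every $s$.

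\begin{lemma}\label{fields}
Let $v$ be a vertex and $\emptyset\ne A\subset A_v$. There are $R'$ and random functions $F_w\in\mathcal C_w(R')$, indexed by the children of $v$, whose sum has type $\gamma_v1_A$. In their construction, each vertex below $v$ with index at least one adds its arguments, and each node $z$ with $A_z\cap A=\emptyset$ has output zero.
\end{lemma}

\begin{proof}
We use three facts. First, if $Y$ is uniform on $[1,2]$, then $Yx_i$ has type $1_{\{i\}}$. Second, the types of independent fields in disjoint sets of variables add, because the measures $\mu$ multiply. Third, if $U$ has type $\gamma$, $0<s<1$, and $Z=Z_{s,\N_0}$ is independent of $U$, then $Z(U)$ has type $\gamma/s$.

To prove the third fact, note that $Z$ is stationary. Conditioning on $U$ shows that $Z(U)$ is stationary and that
\[
\mu_{TZ(U)}=\int\mu_{\tau U}\,\mu_{TZ}(d\tau).
\]
Thus $TZ(U)$ is spread. It suffices to show that $\mu_{TZ}$ gives mass at least $c$ to the points with $|\tau|\asymp|T|^{1/s}$. We have $|Z(t)-Z(0)|\le C_0|t|^s$ for all $t$, and
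\[
E(Z(t)-Z(0))^2=\sum_j2^{-2js}(1-\cos2^jt)\ge c|t|^{2s}\qquad\text{for }|t|\le1.
\]
Put $t_0=(C_0|T|)^{-1/s}$, which is at most one for large $|T|$. The function
\[
q(t)=\int(1-\cos\tau t)\,\mu_{TZ}(d\tau)=E\big[1-\cos T(Z(t)-Z(0))\big]
\]
then satisfies $q(t)\le|t/t_0|^{2s}$ and $q(t_0)\ge c$. Averaging the first inequality over $[0,2t_0/b]$ gives $\mu_{TZ}(|\tau|t_0>b)\le2(2/b)^{2s}$. The points with $|\tau|t_0<1/b$ contribute at most $b^{-2}$ to $q(t_0)$. For a large fixed $b$, the set $\{1/b\le|\tau|t_0\le b\}$ therefore has mass at least $c/4$.

We now construct the $F_w$ by induction. Assign each $i\in A$ to one child $w$ with $\gamma_{v,i}=\gamma_{w,i}/\theta_w$, and let $A^w$ be the set assigned to $w$. If $A^w$ is empty, all outputs at and below $w$ are zero. Otherwise, for a leaf take $F_w=Yx_i$. For a vertex, let $U$ be the sum constructed for $(w,A^w)$, and take $F_w=U$ if $s_w\ge1$ and $F_w=Z_{s_w,\N_0}(U)$ if $s_w<1$. All random choices are independent. Each $F_w$ with $A^w\ne\emptyset$ has type $\gamma_w1_{A^w}/\theta_w$, and these types add up to $\gamma_v1_A$.
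\end{proof}

\begin{lemma}\label{block}
Let $\Phi$ have frequency $\tau$ with constant $b$. Fix $x\in Q$, let $\widetilde W(x,\cdot)=W'+W''$ with $W',W''\in L_1(Q)$, and put $w(\xi)=\int_QW''(y)e^{\ii\xi\cdot y_A}dy$. Then, with constants that depend only on $b$ and $d$,
\[
E\big|(Be^{\ii\Phi})(x)\big|\ge c-C\|W'\|_1-C\Big(\prod_{i\in A}\tau_i^{-1}\int_{D(\tau,2b)}|w(\xi)|^2d\xi\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\phi$ be $e^{\ii\Phi}$ times an independent uniform phase. By dilating a fixed function, choose $\chi$ on $\R^A$ such that $\|\chi\|_1\le C$, $0\le\hat\chi\le1$, $\hat\chi=1$ on $D(\tau,b)$ and $\hat\chi=0$ off $D(\tau,2b)$. Put $\zeta=\chi*\phi$. All translates of $\phi$ have the same law, so $E|B\zeta(x)|\le CE|B\phi(x)|$.

Next, $|\zeta|\le C$ and $E|\zeta(x)|^2=\int\hat\chi^2d\mu_\Phi\ge1/b$, so $E|\zeta(x)|\ge c$. Moreover,
\[
|B\zeta(x)|\ge|\zeta(x)|-C\|W'\|_1-\Big|\int_QW''\zeta\Big|,\qquad
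E\Big|\int_QW''\zeta\Big|^2=\int|w|^2\hat\chi^2\,d\mu_\Phi .
\]
On $D(\tau,2b)$ the density of $\mu_\Phi$ is at most $C\prod\tau_i^{-1}$. The result follows.
\end{proof}

The next theorem shows that the bias in Theorem \ref{upper} cannot be reduced without increasing the variation.

\begin{theorem}\label{lower}
Suppose that no critical vertex has an integer index. There are $c,h_0>0$ such that, for all $n$, all $h\le h_0$ and every linear estimator $\tilde f$,
\[
\mathcal V(\tilde f)\le c\min\big\{1,(nh)^{-1/2}J^{(\nu-1)/2}\big\}
\quad\text{implies}\quad
\mathcal B(\tilde f)\ge c\,h^\sigma J^{(\nu-1)/2}.
\]
For arbitrary indices $s_v>0$, the same statement holds with $1$ in place of $\nu$.
\end{theorem}

\begin{proof}
\emph{Step 1: disjoint groups of variables.} Choose an admissible set $\mathcal M$ with $\nu$ elements. By \eqref{above} and the assumption, $z\prec v$ implies $s_z<1<s_v$. Hence there is no chain $z\prec v\prec v'$. Call $v\in\mathcal M$ \emph{lower} if $v\prec v'$ for some $v'\in\mathcal M$, and \emph{upper} otherwise. The upper vertices have pairwise disjoint sets $A_v$, and so do the lower ones. Each lower vertex lies below exactly one upper vertex.

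For $v\in\mathcal M$, let $\mathcal M_v=\{z\in\mathcal M:z\prec v\}$ and let $p_v$ be its cardinality. Put
\[
A'_v=A_v\setminus\bigcup_{z\in\mathcal M_v}A_z,\qquad\beta_v=\sigma|\gamma_v1_{A'_v}|=s_v-p_v .
\]
Since $s_v$ is not an integer, $\beta_v\ne0$. Thus $\beta_v>0$, and the $\nu$ sets $A'_v$ are nonempty and pairwise disjoint. Let $U_v$, $v\in\mathcal M$, be independent fields of types $\gamma_v1_{A'_v}$ given by Lemma \ref{fields}.

\emph{Step 2: test functions.} Let $I_v$ be the set of integers in $[\kappa J,2\kappa J]$ if $v$ is upper, and in $[3\kappa J/s_v,4\kappa J/s_v]$ if $v$ is lower. We choose the constant $\kappa>0$ so that the midpoints $\bar\jmath_v$ of these intervals satisfy $\sum\beta_v\bar\jmath_v=\sigma J$. For large $J$, the set
\[
\mathcal J=\Big\{j\in\prod_{v\in\mathcal M}I_v:\ \Big|\sum_v\beta_vj_v-\sigma J\Big|\le\max_v\beta_v\Big\}
\]
has cardinality $\#\mathcal J\ge cJ^{\nu-1}$. Let $Z_v=Z_{s_v,I_v}$, with new independent phases $\vartheta_{v,j}$. Fix an integer $N\ge(\sigma+1)/\kappa$. For numbers $t_z\in\{0,\dots,N\}$ indexed by the lower vertices, define
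\[
F_t=\prod_{v\text{ upper}}Z_v\Big(U_v+\sum_{z\in\mathcal M_v}t_zZ_z(U_z)\Big).
\]

Every realization of $F_t$ belongs to $\mathcal C(R')$ for a fixed $R'$. Indeed, in the construction of $U_v$ each $z\in\mathcal M_v$ has output zero. By \eqref{above}, the vertices between $z$ and $v$ have index at least one, so they add their arguments. Changing the output of $z$ to $t_zZ_z(U_z)$ therefore adds this function to $U_v$. Each $v\in\mathcal M$ applies $Z_v$, or $t_vZ_v$ if it is lower, to the sum of its arguments. Each vertex that lies above an upper vertex multiplies those of its arguments that lead to upper vertices. These arguments are bounded, so the product can be cut off smoothly outside their range. Unused nodes have output zero.

Choose $a_0,\dots,a_N$ such that $\sum_ta_tt^m=1_{\{m=1\}}$ for $0\le m\le N$. Then $\sum_ta_te^{\ii ty}=\ii y+O(|y|^{N+1})$ for real $y$. If $v$ is upper, $j\in I_v$ and $z\in\mathcal M_v$, then $2^j|Z_z|\le C2^{-\kappa J}$. Apply the weights $a_t$ to $F_t$ in each variable $t_z$. The resulting linear combination differs by $O(2^{-\kappa NJ})$, uniformly, from
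\[
P=\prod_{v\in\mathcal M}\ \sum_{j\in I_v}2^{-j\beta_v}\cos\big(2^jU_v+\vartheta_{v,j}+p_v\pi/2\big).
\]
Put $\bar V=\int_QV\le\mathcal V(\tilde f)$. By Lemma \ref{split} and the hypothesis, $\int_Q\int_Q|\widetilde W|\le C(1+\sqrt n\,\bar V)\le C2^{J/2}J^{(\nu-1)/2}$. Hence \eqref{test} and the choice of $N$ give
\begin{equation}\label{Pup}
\int_Q|BP|\le C\mathcal B(\tilde f)+o(h^\sigma)\qquad(h\to0),
\end{equation}
uniformly in $n$, $W$ and the realization.

\emph{Step 3: the bias at $P$.} Multiplying the terms of each sum in $P$ by independent random signs $r_{v,j}$ does not change the law of $P$. Khintchine's inequality, applied $\nu$ times together with Minkowski's inequality, gives for all real $y_j$
\[
E\Big|\sum_jy_j\prod_vr_{v,j_v}\Big|\ge c\Big(\sum_jy_j^2\Big)^{1/2}\ge c(\#\mathcal J)^{-1/2}\sum_{j\in\mathcal J}|y_j|.
\]
Put $\Phi_j=\sum_v2^{j_v}U_v$. As a function of the phases, $B\prod_v\cos(2^{j_v}U_v+\vartheta_{v,j_v})$ has $2^{-\nu}Be^{\ii\Phi_j}$ as a Fourier coefficient. Its mean modulus is thus at least $2^{-\nu}|Be^{\ii\Phi_j}|$. Consequently,
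\begin{equation}\label{Plow}
E|BP(x)|\ge c\,h^\sigma(\#\mathcal J)^{1/2}\cdot\frac1{\#\mathcal J}\sum_{j\in\mathcal J}E\big|Be^{\ii\Phi_j}(x)\big|.
\end{equation}

The field $\Phi_j$ depends on the variables in $A=\bigcup_vA'_v$. For large $J$ it has frequency $\tau^j$, with a fixed constant $b$, where $\tau^j_i=2^{j_v\gamma_{v,i}}$ for $i\in A'_v$. For $j\in\mathcal J$ we have $\prod_i\tau^j_i\asymp2^J$. A point of $D(\tau^j,2b)$ determines each $j_v$ up to a constant, so these sets have bounded overlap. Also, $\int_{\R^A}|w|^2\le C\|W''\|_2^2$ by Plancherel's theorem. Lemmas \ref{split} and \ref{block} and the Cauchy--Schwarz inequality show that the average in \eqref{Plow} is at least
\[
c-CV(x)-C\,\frac{1+\sqrt n\,V(x)}{(2^J\,\#\mathcal J)^{1/2}} .
\]
If $h_0$ and the constant in the hypothesis are small enough, the integral of this expression over $Q$ is bounded away from zero. Comparing \eqref{Plow} with \eqref{Pup} proves the first assertion.

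For arbitrary indices, let $\mathcal M$ consist of one critical vertex $v$, and take $\mathcal J=I_v=\{\lfloor J/|\gamma_v|\rfloor\}$. Then $P=Z_v(U_v)$ itself belongs to $\mathcal C(R')$, and Step 3 applies with $1$ in place of $\nu$.
\end{proof}

The risk of an estimator is at least its bias and at least half its variation. Taking $h=n^{-1/(2\sigma+1)}$ in Theorems \ref{upper} and \ref{lower}, we obtain the following corollary.

\begin{corollary}\label{minimax}
Let $\mathcal R_n$ be the infimum of $\sup_{f\in\mathcal F}E\int_Q|\tilde f-f|$ over all linear estimators. For all indices $s_v>0$ and all large $n$,
\[
c\,n^{-\sigma/(2\sigma+1)}\le\mathcal R_n\le C\,n^{-\sigma/(2\sigma+1)}(\log n)^{(\nu-1)/2}.
\]
If no critical index is an integer, or if $\nu=1$, the right side is the exact order of $\mathcal R_n$, and \eqref{est} attains it.
\end{corollary}

\rem{2} For integer $s$, the sums $Z_{s,I}$ do not stay in a fixed ball $\mathcal H^s(R')$. When $\nu\ge2$ and some critical index is an integer, we determine the power of $n$ but not the power of the logarithm. Throughout, the tree and the dimension are fixed.

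\rem{3} Suppose that some critical vertex $v$ has only leaves as children. Then $\sigma=s_v/|A_v|$, and $\mathcal F$ contains all densities in a small $s_v$-H\"older ball around the uniform density in $|A_v|$ variables. The minimax $L_1$ rate over such a ball is $n^{-\sigma/(2\sigma+1)}$ \citep{HI}. In this case \eqref{est} is minimax among \emph{all} estimators up to a factor of order $(\log n)^{(\nu-1)/2}$, however deep the tree is.
\medskip

Finally, we determine what can be done without bandwidth dependence. The lower bound is stated on an interior cube, so that boundary effects play no part in it.

\begin{theorem}\label{fixed}
Let the indices $s_v>0$ be arbitrary. For every fixed kernel $K\in L_1(\R^d)$ and every closed cube $Q'$ in the interior of $Q$, the estimator \eqref{conv} satisfies
\[
\inf_H\ \sup_{f\in\mathcal F}E\int_{Q'}|f_n-f|\ge c\,n^{-\sigma_0/(2\sigma_0+1)},
\]
where $c$ may depend on $K$ and $Q'$. This order is attained on all of $Q$ by a fixed product kernel with diagonal $H$, turned inwards as in \eqref{est}.
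\end{theorem}

\begin{proof}
Put $1/\sigma_i=\max_v\gamma_{v,i}/s_v$, so that $1/\sigma_0=\sum_{i=1}^d1/\sigma_i$. Fix $H$. Let $\mathcal R$ be the worst-case risk on $Q'$, and let $h_i$ be the Euclidean norm of the $i$th row of $H$. We may assume that $\mathcal R$ is below a small constant. Take $W(x,y)=K_H(x-y)$, and note that \eqref{test} holds with $Q'$ and $\mathcal R$ in place of $Q$ and $\mathcal B(\tilde f)$.

Fix $i$ and a vertex $v$ with $\sigma_i=s_v/\gamma_{v,i}$. Let $U$ be the field of Lemma \ref{fields} for $A=\{i\}$. For $T\ge1$, the functions $T^{-s_v}\cos TU$ and $T^{-s_v}\sin TU$ belong to a fixed class $\mathcal C(R')$. With $\tau=T^{\gamma_{v,i}}$, this gives
\[
E\int_{Q'}|Be^{\ii TU}|\le C\tau^{\sigma_i}\mathcal R .
\]
Write $K=K'+K''$, where $\|K'\|_1$ is small and $K''$ is bounded with compact support. The $i$th marginal of $|K''_H|$ is bounded by $C/h_i$ and has bounded integral. In Lemma \ref{block} take $W'=K'_H(x-\cdot)$, so that $W''$ is $K''_H(x-\cdot)$ plus a bounded constant. Plancherel's theorem in one variable gives $\int|w|^2\le C(1+1/h_i)$. Hence, for large $\tau$,
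\[
C\tau^{\sigma_i}\mathcal R\ge c-C\big[(1+1/h_i)/\tau\big]^{1/2}.
\]
Taking $\tau$ to be a large multiple of $1+1/h_i$, we get $\mathcal R\ge c\min\{1,h_i\}^{\sigma_i}$. Thus $h_i\le C\mathcal R^{1/\sigma_i}$ for all $i$, and Hadamard's inequality gives $|\det H|\le C\mathcal R^{1/\sigma_0}$.

Choose a ball $\Omega$ with $\int_\Omega K\ge1/2$. Since $H$ is small, for $x\in Q'$ the set $x-H\Omega$ lies in $Q$, and the integral of $\widetilde W(x,\cdot)$ over it is at least $1/4$. By Lemma \ref{split},
\[
1/4\le CV(x)+C|\det H|^{1/2}\big(1+\sqrt n\,V(x)\big).
\]
Integrate over $Q'$ and use $\int_{Q'}V\le2\mathcal R$. As $\mathcal R$ is small, we obtain $\sqrt n\,\mathcal R^{1+1/(2\sigma_0)}\ge c$, which is the lower bound.

For the upper bound, freeze all variables except $x_i$ and delete the nodes $w$ with $i\notin A_w$. The result is a univariate model whose number $\sigma$ equals $\sigma_i$. Let $K$ now be the univariate kernel used in \eqref{kernel}, with $M>\max_i\sigma_i$. Summing the bounds of Theorem \ref{mixed} shows that convolution with $S_{h_i}K$ in $x_i$ changes $F\in\mathcal C(R)$ by at most $Ch_i^{\sigma_i}$, uniformly, for dyadic $h_i\le1$. The product kernel therefore has bias at most $C\sum_ih_i^{\sigma_i}$ and variation at most $C(n\prod_ih_i)^{-1/2}$. Take $h_i^{\sigma_i}\asymp n^{-\sigma_0/(2\sigma_0+1)}$.
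\end{proof}

Comparing the two expressions in \eqref{sigma} gives our last result.

\begin{corollary}
For arbitrary indices $s_v>0$, we have $\sigma_0\le\sigma\le d\sigma_0$. Over $\mathcal F$, bandwidth-dependent kernels attain a better power of $n$ than every fixed kernel if and only if no single vertex maximizes $\gamma_{v,i}/s_v$ for all coordinates $i$ at once.
\end{corollary}

\rem{4} Three examples show the range of these results.

a) Let $f=g(g_1(x_1),\dots,g_d(x_d))$, with index $p$ for $g$ and a noninteger index $s>1$ for each $g_i$. Then $\sigma=\min\{s,p/d\}$ and $\sigma_0=\min\{s,p\}/d$. The linear minimax rate is $n^{-p/(2p+d)}$ if $p<sd$, and $n^{-s/(2s+1)}(\log n)^{(d-1)/2}$ if $p\ge sd$. Fixed kernels remain at $n^{-s/(2s+d)}$ for all $p\ge s$.

b) Let $f=g(g_1(x_1),x_2)$, with indices $3/2$ for $g$ and $1/2$ for $g_1$. The vectors $\gamma_v$ are $(2,1)$ and $(1,0)$, so $\sigma=1/2$ and $\sigma_0=3/8$. Both vertices are critical. They share a variable but are related by $\prec$, so $\nu=2$. Together with Remark 3, this gives the three rates quoted in the Introduction.

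c) Take a binary tree with $d$ distinct leaves and the same index $s>1$ at every vertex. Then $\sigma=\sigma_0=s/d$ and $\nu=1$. Although every function in the composition is bivariate, no linear estimator improves on $n^{-s/(2s+d)}$.

\end{document}
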